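\documentclass[prl,twocolumn]{revtex4}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}
\usepackage{bbm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\def\EE{\mathbbm{E}}
\def\Id{\mathbbm{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}

\begin{document}

\title{Compressed-sensing tomography via a single potential}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Gross, Liu, Flammia, Becker and
Eisert that trace-norm minimization recovers a rank-$r$ state in dimension
$d$ from $O(rd\log^2 d)$ random Pauli expectation values. The proof follows
the distance from a fixed matrix to a convex cone that grows with the data.
A suitable power of this distance shrinks on average by a factor
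$1-1/(32rd)$ with every measurement. The tools are Parseval's identity and
the inequalities of H\"older and Markov. No matrix concentration bound,
tangent-space estimate or golfing scheme is needed. All constants are
explicit, and the argument extends to matrices that are not positive.
\end{abstract}

\maketitle

Quantum state tomography asks for the density matrix of a system, given the
expectation values of some observables. For $n$ qubits this matrix has
dimension $d=2^n$, and about $d^2$ numbers are needed to specify it. Many
states prepared in the laboratory are nearly pure, however, and a state of
rank $r$ has only $O(rd)$ parameters.

Gross, Liu, Flammia, Becker and Eisert \cite{GLFBE} showed that this count
can be attained up to logarithms. Building on matrix completion \cite{CR},
they proved that a convex program returns any given rank-$r$ state from
$O(rd\log^2d)$ random Pauli expectation values. Their proof splits matrix
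space into a tangent space $T$ and its complement, and treats two cases. In
the first, a large-deviation bound for super-operators shows that sampling is
nearly isometric on $T$. In the second, an approximate subgradient of the
trace norm is assembled from independent batches of measurements (the
``golfing scheme''), with two matrix large-deviation estimates per batch.
These estimates come from the operator Chernoff method \cite{AW}, which rests
on the Golden--Thompson inequality.

To our knowledge, this has remained the simplest route to the theorem. It is
developed in Refs.~\cite{Gross,Recht,CP}, and it is the route sketched in a
2026 textbook \cite{BSS}. The alternative through the restricted isometry
property \cite{Liu} handles all states at once, but uses chaining and
$O(rd\log^6d)$ measurements. Two recent proofs of optimal bounds for matrix
completion \cite{Hariri,Yan} replace golfing by finer moment estimates, while
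keeping both the isometry on $T$ and the approximate subgradient.

In this Letter, we prove the theorem without either of these. The
measurements are revealed one at a time, and we show that one nonnegative
quantity decays geometrically in expectation. That quantity is defined as a
minimum, and the first-order condition at the minimum supplies all the
low-rank structure we need. The complete proof is in the main text. The
Appendix concerns only an extension to general Hermitian matrices.

\paragraph{Recovery from Pauli expectation values.}
Let $d=2^n$ with $n\geq1$, and let $w(1),\dots,w(d^2)$ be the $n$-fold tensor
products of $\Id,\sigma^x,\sigma^y,\sigma^z$. We work with Hermitian
$d\times d$ matrices, the inner product $(X,Y)=\tr XY$, and the Schatten
norms \cite{norms}. Fix a state $\rho$, and draw $A_1,\dots,A_m$
independently and uniformly from $\{1,\dots,d^2\}$ \cite{replacement}. The
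program of Ref.~\cite{GLFBE} minimizes $\|\sigma\|_{\tr}$ under the
constraints
\begin{equation}\label{eqn:program}
  \tr\sigma=1,\qquad (w(A_i),\sigma)=(w(A_i),\rho)\quad(i\leq m).
\end{equation}

\begin{theorem}[Low-rank tomography]\label{thm:main}
For every state $\rho$ of rank $r$, the probability $p_f$ that $\rho$ is not
the unique solution of the program (\ref{eqn:program}) satisfies
\begin{equation}\label{eqn:bound}
  p_f\leq 2\,d^{\,2n+3}\,e^{-m/(32rd)}.
\end{equation}
In particular, if $m\geq c\,dr\log_2^2d$, then $p_f\leq64\,e^{-c/32}$.
\end{theorem}

The last sentence is Theorem~1 of Ref.~\cite{GLFBE}, with explicit constants.

Several ideas in the proof have precedents. Using fresh samples to shrink a
residual geometrically is the idea behind golfing \cite{GLFBE,Gross}. That
positivity can do the work of the trace norm was stressed in
Ref.~\cite{KKD}. Uniqueness among states has been related to ground states
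and to counts of negative eigenvalues \cite{Chen,Carmeli}, and the dual cones
and norm comparisons below are familiar from descent-cone analysis
\cite{CRPW,KRT}. Step~\textit{(ii)} is the usual step of greedy approximation
in a smooth norm \cite{Temlyakov}, taken in a random direction as in the
randomized Kaczmarz method \cite{SV}. It uses an easy case of the smoothness
of Schatten norms \cite{TJ}, which we derive. The contribution here is the
potential (\ref{eqn:potential}), and the observation that these elementary
steps, applied to it, already give exact recovery.

We use two textbook facts. The matrices $w(a)/\sqrt d$ are an orthonormal
basis, so for uniformly random $A$ Parseval's identity reads
\begin{equation}\label{eqn:parseval}
  \EE\big[(w(A),X)^2\big]=\|X\|_2^2/d .
\end{equation}
H\"older's inequality \cite{holder} states that any $q$ square matrices of
equal size obey
\begin{equation}\label{eqn:holder}
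  |\tr B_1B_2\cdots B_q|\leq\|B_1\|_q\|B_2\|_q\cdots\|B_q\|_q .
\end{equation}

{\it Proof:}
Let $S_k$ be the set of states that have the same expectation values as
$\rho$ for $w(A_1),\dots,w(A_k)$. A matrix of unit trace has
$\|\sigma\|_{\tr}\geq1$, with equality exactly when $\sigma\geq0$. Hence the
solution set of the program is $S_m$, and failure means $S_m\neq\{\rho\}$.

Consider the Hamiltonians for which no state in $S_k$ has lower energy than
$\rho$:
\begin{equation}\label{eqn:cone}
  C_k=\{H:\ (H,\sigma-\rho)\geq0\ \text{ for all }\sigma\in S_k\}.
\end{equation}
These are closed convex cones, and $C_k\subseteq C_{k+1}$. By inspection,
$C_k$ contains
\begin{equation}\label{eqn:members}
  \pm\Id,\qquad \ket v\bra v\ \ (v\in\ker\rho),\qquad
  \pm w(A_i)\ \ (i\leq k).
\end{equation}
Set $q=2n$. Since $q$ is even, $\tr Z^q=\|Z\|_q^q$, and each Pauli matrix has
$\|w(a)\|_q=d^{1/q}=\sqrt2$. For a fixed matrix $X$, define the potential
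\begin{equation}\label{eqn:potential}
  F_k(X)=\min\{\tr Z^q:\ Z\in X+C_k\}.
\end{equation}
The minimum is attained because $C_k$ is closed. We claim that
\begin{equation}\label{eqn:decay}
  \EE\big[F_{k+1}(X)\,\big|\,A_1,\dots,A_k\big]
  \leq\Big(1-\frac1{32rd}\Big)F_k(X).
\end{equation}
Steps \textit{(i)} and \textit{(ii)} prove the claim, and step
\textit{(iii)} deduces the theorem.

Fix $A_1,\dots,A_k$. If $F_k(X)=0$, then $F_{k+1}(X)=0$ too. Otherwise, as
both sides of (\ref{eqn:decay}) are positively homogeneous of degree $q$ in
$X$, we may rescale $X$ so that $F_k(X)=1$. Let $Z$ attain the minimum, so
that $\|Z\|_q=1$, and put $G=Z^{q-1}$.

\textit{(i) The gradient $G$ has large $2$-norm.}
For $H\in C_k$ and $t\geq0$, minimality gives $\tr(Z+tH)^q\geq\tr Z^q$.
Differentiating at $t=0$ yields
\begin{equation}\label{eqn:firstorder}
  (G,H)\geq0\qquad\text{for all }H\in C_k .
\end{equation}
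By (\ref{eqn:members}), $\tr G=0$ and $\bra vG\ket v\geq0$ for
$v\in\ker\rho$. As $\ker\rho$ has codimension $r$, at most $r$ of the
eigenvalues $\lambda_j$ of $G$ are negative. The eigenvalues of $Z$ lie in
$[-1,1]$, so $\tr Z^q\leq\tr|Z|^{q-1}=\|G\|_{\tr}$. Using $\tr G=0$ and then
Cauchy--Schwarz, we get
\begin{equation}\label{eqn:gradient}
  1\leq\|G\|_{\tr}=2\sum_{\lambda_j<0}|\lambda_j|\leq2\sqrt r\,\|G\|_2 .
\end{equation}

\textit{(ii) A new measurement lowers the potential.}
Let $w=w(A_{k+1})$ and $g=(w,G)$. By (\ref{eqn:holder}), $|g|\leq\sqrt2$. For
every real $t$, the matrix $Z-tw$ lies in $X+C_{k+1}$. Multiply out
$\tr(Z-tw)^q$. The terms with at most one factor $w$ add up to $1-qtg$. There
are $\binom qj\leq q^j/j!$ terms with $j$ factors $w$, and by
(\ref{eqn:holder}) each has modulus at most $(\sqrt2|t|)^j$. Thus, whenever
$\sqrt2\,q|t|\leq1$,
\begin{align*}
  F_{k+1}(X)&\leq1-qtg+\sum_{j\geq2}\frac{(\sqrt2\,q|t|)^j}{j!}\\
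  &\leq1-qtg+2q^2t^2 .
\end{align*}
The choice $t=g/(4q)$ has $\sqrt2\,q|t|\leq1/2$ and gives
\begin{equation}\label{eqn:step}
  F_{k+1}(X)\leq1-g^2/8 .
\end{equation}
Now average over $A_{k+1}$, on which $G$ does not depend. By
(\ref{eqn:parseval}) and (\ref{eqn:gradient}),
$\EE[g^2]=\|G\|_2^2/d\geq1/(4rd)$. This proves (\ref{eqn:decay}).

\textit{(iii) Failure keeps the potential away from zero.}
Suppose that $\sigma\in S_m$ and $\Delta=\sigma-\rho\neq0$. By
(\ref{eqn:parseval}), one of the $2d^2$ matrices $X=\pm w(a)$ has
$(X,\Delta)\geq\|\Delta\|_2/\sqrt d\geq\|\Delta\|_{\tr}/d$. For this $X$ and
every $Z\in X+C_m$, definition (\ref{eqn:cone}) gives
\begin{equation*}
  \|\Delta\|_{\tr}/d\leq(X,\Delta)\leq(Z,\Delta)\leq\|Z\|\,\|\Delta\|_{\tr}.
\end{equation*}
So $\|Z\|\geq1/d$, and hence $F_m(X)\geq d^{-q}$.

On the other hand, each $X=\pm w(a)$ starts from $F_0(X)\leq\tr X^q=d$.
Markov's inequality and $m$ applications of (\ref{eqn:decay}) therefore yield
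\begin{equation*}
  p_f\leq d^{\,q}\!\!\sum_{X=\pm w(a)}\!\!\EE[F_m(X)]
  \leq d^{\,q}\cdot2d^2\cdot d\,e^{-m/(32rd)},
\end{equation*}
which is (\ref{eqn:bound}). Finally,
$2d^{2n+3}=2^{2n^2+3n+1}\leq64^{n^2}$. For $m\geq c\,drn^2$ we conclude that
$p_f\leq p_f^{1/n^2}\leq64\,e^{-c/32}$. $\Box$

\paragraph{Recovery without positivity.}
The golfing proof applies equally to matrices that are not states, and to
other bases with small operator norm \cite{Gross}. One might suspect that the
argument above is short only because it gives up this generality. In fact,
only step \textit{(i)} needs a different justification.

\begin{observation}[Hermitian matrices and other bases]\label{obs:general}
Let $\rho$ be a Hermitian matrix of rank $r\geq1$ and dimension $d=2^n$. Let
$u(1),\dots,u(d^2)$ be Hermitian, with $(u(a),u(b))=d\,\delta_{ab}$ and
$\|u(a)\|^2\leq\nu$. Then $\rho$ is the unique Hermitian matrix of least
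trace norm with $(u(A_i),\sigma)=(u(A_i),\rho)$ for all $i\leq m$, except
with probability at most $2d^{\,2n+3}e^{-m/(72\nu rd)}$.
\end{observation}

The few lines that change are given in the Appendix.

\paragraph{Discussion.}
We have derived the recovery theorem of Ref.~\cite{GLFBE} from the one-step
estimate (\ref{eqn:decay}), in which randomness enters only through the
scalar second moment (\ref{eqn:parseval}). Each factor in the sample size has
a visible origin. The expected potential falls by a constant factor every
$O(rd)$ measurements, and it has to fall below $d^{-q}$. One logarithm comes
from the accuracy $1/d$ in step \textit{(iii)}. The other comes from the
exponent $q$, chosen to make the $q$-norm comparable to the operator norm.

By (\ref{eqn:bound}), the failure probability is at most $\delta$ once
\begin{equation*}
  m\geq32\,rd\,\big[(2n+3)\ln d+\ln(2/\delta)\big].
\end{equation*}
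Here $\ln(1/\delta)$ is added to the $\log^2d$ term, whereas in
Ref.~\cite{GLFBE} it multiplies it. The decay rate $1/(32rd)$ is optimal up
to the constant \cite{rate}. The prefactor in (\ref{eqn:bound}) is not
optimal: by adding martingale estimates to golfing, Gross showed that
$O(rd\,(1+\ln(1/\delta))\log d)$ measurements suffice (Theorem~4 of
Ref.~\cite{Gross}). We do not recover that later refinement, and we have not
treated the observations of Ref.~\cite{GLFBE} on noise and certification. It
would be interesting to know whether another potential removes the second
logarithm as simply.

\section{Appendix}

\subsection{Details for Observation 1}

Let $S_k$ now be the set of Hermitian $\sigma$ with
$\|\sigma\|_{\tr}\leq\|\rho\|_{\tr}$ and $(u(A_i),\sigma-\rho)=0$ for
$i\leq k$. Failure again means $S_m\neq\{\rho\}$. Define $C_k$, $F_k$, $Z$
and $G$ as in the main text. The cones are still increasing, $C_k$ contains
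$\pm u(A_i)$ for $i\leq k$, and both (\ref{eqn:firstorder}) and
$\|G\|_{\tr}\geq1$ hold as before.

For step \textit{(i)}, let $E$ project onto the range of $\rho$, let
$Q=\Id-E$, and put
\begin{equation*}
  W=\sign\rho+\sign(QGQ),
\end{equation*}
with the convention $\sign0=0$. The two terms have orthogonal supports, so
$\|W\|\leq1$ and $(W,\rho)=\|\rho\|_{\tr}$. Every $\sigma\in S_k$ therefore
has $(W,\sigma)\leq\|\sigma\|_{\tr}\leq(W,\rho)$, which says that
$-W\in C_k$. By (\ref{eqn:firstorder}), $(G,W)\leq0$, that is,
\begin{equation*}
  \|QGQ\|_{\tr}\leq-(G,\sign\rho)\leq\sqrt r\,\|G\|_2 .
\end{equation*}
In the decomposition $G=EG+QGE+QGQ$, each of the first two terms has rank at
most $r$ and $2$-norm at most $\|G\|_2$. So (\ref{eqn:gradient}) is replaced
by
\begin{equation*}
  1\leq\|G\|_{\tr}\leq3\sqrt r\,\|G\|_2 .
\end{equation*}

In step \textit{(ii)}, take $w=u(A_{k+1})/\sqrt\nu$. The derivation of
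(\ref{eqn:step}) used only $\pm w\in C_{k+1}$ and $\|w\|_q\leq\sqrt2$, and
both still hold. Parseval's identity for the basis $u(a)/\sqrt d$ gives
$\EE[g^2]=\|G\|_2^2/(\nu d)\geq1/(9\nu rd)$. Hence (\ref{eqn:decay}) holds
for every $X$, with $72\nu$ in place of $32$.

Step \textit{(iii)} applies with the same test matrices $X=\pm w(a)$, since
these need not belong to the basis being sampled. It gives the stated bound.
$\Box$

\begin{thebibliography}{99}

\bibitem{GLFBE}
D.~Gross, Y.-K.~Liu, S.~T.~Flammia, S.~Becker, and J.~Eisert,
\emph{Quantum state tomography via compressed sensing},
Phys.\ Rev.\ Lett.\ \textbf{105}, 150401 (2010); arXiv:0909.3304.

\bibitem{CR}
E.~J.~Cand\`es and B.~Recht, Found.\ Comput.\ Math.\ \textbf{9}, 717 (2009).

\bibitem{AW}
R.~Ahlswede and A.~Winter, IEEE Trans.\ Inf.\ Theory \textbf{48}, 569 (2002).

\bibitem{Gross}
D.~Gross, IEEE Trans.\ Inf.\ Theory \textbf{57}, 1548 (2011);
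arXiv:0910.1879.

\bibitem{Recht}
B.~Recht, J.\ Mach.\ Learn.\ Res.\ \textbf{12}, 3413 (2011).

\bibitem{CP}
E.~J.~Cand\`es and Y.~Plan,
\emph{A probabilistic and RIPless theory of compressed sensing},
arXiv:1011.3854.

\bibitem{BSS}
A.~S.~Bandeira, A.~Singer, and T.~Strohmer,
\emph{Mathematics of Data Science}, arXiv:2607.11938, Chap.~16.

\bibitem{Liu}
Y.-K.~Liu,
\emph{Universal low-rank matrix recovery from Pauli measurements},
arXiv:1103.2816.

\bibitem{Hariri}
E.~Hariri, \emph{Optimal matrix completion}, arXiv:2611.40571.

\bibitem{Yan}
H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou,
\emph{Achieving order-optimal matrix completion via nuclear norm
minimization}, arXiv:2612.05894.

\bibitem{norms}
$\|X\|_p$ is the $\ell_p$ norm of the singular values of $X$. We write
$\|X\|_{\tr}$ for $p=1$ and $\|X\|$ for $p=\infty$.

\bibitem{replacement}
The bounds also hold for $m\leq d^2$ labels drawn without replacement. Pad
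the distinct values among $A_1,\dots,A_m$ with random unused labels until
there are $m$. The result is a uniformly random $m$-element set, and the
added constraints cannot destroy uniqueness.

\bibitem{KKD}
A.~Kalev, R.~L.~Kosut, and I.~H.~Deutsch,
\emph{Quantum tomography protocols with positivity are compressed sensing
protocols}, arXiv:1502.00536.

\bibitem{Chen}
J.~Chen, H.~Dawkins, Z.~Ji, N.~Johnston, D.~Kribs, F.~Shultz, and B.~Zeng,
\emph{Uniqueness of quantum states compatible with given measurement
results}, arXiv:1212.3503.

\bibitem{Carmeli}
C.~Carmeli, T.~Heinosaari, J.~Schultz, and A.~Toigo,
\emph{Tasks and premises in quantum state determination}, arXiv:1308.5502.

\bibitem{CRPW}
V.~Chandrasekaran, B.~Recht, P.~A.~Parrilo, and A.~S.~Willsky,
\emph{The convex geometry of linear inverse problems}, arXiv:1012.0621.

\bibitem{KRT}
R.~Kueng, H.~Rauhut, and U.~Terstiege,
\emph{Low rank matrix recovery from rank one measurements}, arXiv:1410.6913.

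\bibitem{Temlyakov}
V.~Temlyakov, \emph{Greedy Approximation} (Cambridge University Press, 2011),
Chap.~6; \emph{Dictionary descent in optimization}, arXiv:1511.01304.

\bibitem{SV}
T.~Strohmer and R.~Vershynin, J.\ Fourier Anal.\ Appl.\ \textbf{15}, 262
(2009).

\bibitem{TJ}
N.~Tomczak-Jaegermann, Studia Math.\ \textbf{50}, 163 (1974);
K.~Ball, E.~A.~Carlen, and E.~H.~Lieb, Invent.\ Math.\ \textbf{115}, 463
(1994).

\bibitem{holder}
This is $|\tr B|\leq\|B\|_{\tr}$ combined with repeated use of
$\|BB'\|_p\leq\|B\|_s\|B'\|_{s'}$ for $1/p=1/s+1/s'$. See R.~Bhatia,
\emph{Matrix Analysis} (Springer, 1997), Sec.~IV.2.

\bibitem{rate}
For $r=2^j\leq d/2$, consider the two rank-$r$ states
$\frac12(\Id\pm\sigma^z)\otimes\ket0\bra0^{\otimes(n-j-1)}\otimes
(\Id/2)^{\otimes j}$. They differ in exactly $d/(2r)$ Pauli expectation
values. All of these are missed with probability
$(1-1/(2rd))^m\geq e^{-m/(rd)}$. Compare the lower bounds in Sec.~III-C of
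Ref.~\cite{Gross}.

\end{thebibliography}

\end{document}
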